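# Rare Memory Errors Can Defeat Goal Preservation in Rational Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Everitt, Filan, Daswani and Hutter (2016) proved that self-modification is harmless to a *realistic* agent: one that predicts its successors correctly and judges them by its present utility function. Their agents remember the past perfectly. We show that the guarantee survives rare memory failures that the agent can recognise, but can collapse under arbitrarily rare errors that it cannot. We construct a two-step problem in which, if all wrong memories have small and comparable positive probabilities, every realistic agent is almost optimal without self-modification and loses almost everything with it. The only available modification may be arbitrarily small. Suppose that the agent receives a percept, picks one of $n\ge2$ actions, and may change its utility function by at most $\varepsilon$ before its second decision. As the error rate tends to zero, the worst-case loss of the *best* realistic agent is then exactly $\min\{1,2n\varepsilon\}$.

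## 1 Introduction

An agent that can rewrite its goal has a reason not to: a successor with the same goal will serve that goal best (Omohundro, 2008). Hibbard (2012) formalised this by exhibiting an optimal agent that does not self-modify. Everitt et al. (2016, Thm. 16) proved the stronger statement that *every* agent optimising their realistic value functions continues to act optimally for its initial goal.

These results give each successor the true history. A physical agent has only a stored record, which will occasionally be wrong. A successor that knows this must treat its own goal as evidence about the past. If it would not have been given this goal had its record been true, it will conclude that the record is false, however reliable its memory is. Keeping one's goal is then no longer a safe default.

In this paper, we determine how much damage this can do. Our agents optimise exactly, know the environment and the error probabilities, and store their goals without error. Neither the environment nor any utility function depends on the modifications. Memory failures that can be recognised cost little, over any horizon. Undetectable errors can remove *all* good realistic agents, so that even a guarantee of Hibbard's kind is lost. For two-step problems we find the exact worst-case loss in the limit of rare errors. The construction uses ties in the utility functions, and we show that ties are necessary in this limit.

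The closest work on self-modification is by Tětek et al. (2020). They show that an approximate optimiser can deteriorate over time, although its initial discounted value stays near the optimum. They also show that self-modification adds no loss for exact optimisers with inaccurate utilities, beliefs or discount factors. Memory errors behave differently: self-modification can then destroy nearly all of the initial value of an exact optimiser. Miller et al. (2020) argue that an agent may change its goal when others can observe the goal, which our model excludes. Condorelli (2026) studies reprogrammable agents with perfect recall. He also shows that a team with a common objective always has some optimal equilibrium, and that all its equilibria are optimal for every common objective exactly when the team has perfect recall.

Our arguments build on two ideas from game theory. The first is Bagwell's (1995) observation that a follower may rationally ignore an almost perfect signal of a leader's move. Van Damme and Hurkens (1997) and Güth et al. (1998) show that generic games still have an equilibrium near a subgame perfect outcome, and the latter show that genericity is needed. The second is unravelling by small steps, as in the traveller's dilemma (Basu, 1994). Sourbut et al. (2024, Lemma 4) give nearly aligned players whose only equilibrium is poor. The new difficulty here is that the leader can always appoint a follower with exactly its own preferences. In our example, all equilibria are nearly optimal if this is the leader's only option.

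Section 2 fixes notation, and Sections 3 and 4 define memories and agents. The results are in Section 5, and Section 6 concludes. Appendix A contains the existence proof.

## 2 Preliminaries

We use the utility self-modification model of Everitt et al. (2016, Def. 5). Let $\mathcal U$ be a finite set of utility functions, also called *goals*. At step $t$ the agent has a goal $u_t\in\mathcal U$ and receives a percept $e_t$. It then takes an action $(\check a_t,u_{t+1})$, consisting of a *world action* and its next goal. The sets of percepts and world actions are finite, and may depend on $t$. Our steps begin with the percept, whereas theirs begin with the action. Corollary 12 treats their order.

The *world history* before step $t$ is $h_t=e_1\check a_1\dots e_{t-1}\check a_{t-1}$. Percepts are drawn from a known full-support distribution $\rho(e_t\mid h_t)$. Goals map world histories to $[0,1]$, and utility is discounted by $\gamma\in(0,1)$. Since $\rho$ and the goals depend only on world histories, the modification-independence assumption of Everitt et al. holds. Taking $\mathcal U=\{u_1\}$ disables self-modification.

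We write $[\,\cdot\,]$ for the indicator of a condition. An action is *used* if it is chosen with positive probability.

## 3 Memory Models

**Definition 1 (Memory).** A *memory* $\mu$ starts from a fixed record $m_1$ and draws the record $m_{t+1}$ from a distribution $\mu(\cdot\mid m_t,e_t,\check a_t)$ on a finite set. Records include the time step. The agent's *view* at step $t$ is $I_t=(m_t,e_t,u_1,\dots,u_t)$.

Thus the agent always remembers its goals correctly. *Perfect memory* is the case $m_t=h_t$. We consider only records that can occur.

**Definition 2 (Visible failures).** A record is *conclusive* if only one world history can produce it. A memory *fails visibly at rate $\delta$* if, for every conclusive $m_t$ and every $e_t$ and $\check a_t$, the record $m_{t+1}$ is conclusive with probability at least $1-\delta$.

A log that is replaced by an error message with probability $\delta$ per step is an example. To study errors that leave no such trace, two decisions suffice.

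**Definition 3 (Two-step problem).** A *two-step problem* proceeds as follows.

1. The *leader*, with goal $u=u_1$, receives a percept $e\in\mathcal E$ drawn from $\rho$. It chooses an *option* $(a,w)\in\{1,\dots,n\}\times\mathcal U$.
2. A record $r\in\mathcal E\times\{1,\dots,n\}$ is drawn from $\mu(\cdot\mid e,a)$. The *follower* $(w,r)$, with goal $w$ and record $r$, chooses a world action $b$.

All other percepts and world actions are trivial. Each goal $w$ gives utility $0$ at the first step, and a *payoff* $w(e,a,b)\in[0,1]$ at every later step.

Values in a two-step problem are $\gamma/(1-\gamma)$ times expected payoffs, and we omit this factor. The leader *keeps* if $w=u$ and *modifies* otherwise.

**Definition 4 (Reliable and diffuse memories).** A memory for a two-step problem is *$\delta$-reliable* if $\mu(r\mid r)\ge1-\delta$ for all $r$. It is *$\Gamma$-diffuse* if there is a $\beta>0$ such that
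$$\beta\le\mu(r\mid r')\le\Gamma\beta\qquad\text{for all }r\ne r'.$$

For example, *scrambling at rate $\delta>0$* replaces the record by a uniformly random one with probability $\delta$. It is $\delta$-reliable and $1$-diffuse.

## 4 Agents

An *agent* $\pi$ maps views to distributions over actions. Given the true history and the view, the realistic value of an action is
$$Q^{\rm re}(h_t,I_t,\check a_t,u_{t+1})=\mathbb E\Big[\sum_{k\ge t}\gamma^{k-t}u_t(h_{k+1})\Big],$$
where later actions are drawn from $\pi$ at the later views. The future is predicted with the effects of modifications included, and is evaluated by the current goal.

**Definition 5 (Realistic agent).** An agent is *realistic* if at every view it uses only actions that maximise the expectation of $Q^{\rm re}$ over $h_t$. At views of positive probability, the expectation is under the Bayesian posterior. At other views, it may be under any distribution on the histories that can produce the record.

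With perfect memory, this is the realistic agent of Everitt et al. (2016, Def. 12), with random tie-breaking allowed. In general it is an equilibrium among the agent's successive selves, a standard approach to changing preferences and imperfect recall (Strotz, 1955; Piccione and Rubinstein, 1997).

**Definition 6 (Performance and loss).** The *performance* of an agent is its expected discounted $u_1$-utility. Its *loss* is the optimal performance with perfect memory minus its performance.

**Example 7 (Factory robot).** A robot perceives an alarm with probability $\eta$, and an all-clear otherwise. It has one first action, and misremembers the percept with probability $\delta>0$. It must then work, idle or halt. The $u$-payoffs of these actions are $(1,\eta,0)$ after an all-clear and $(0,0,1)$ after an alarm. A second goal $v$ rewards only idling.

Without self-modification, every realistic robot has performance at least $1-\delta$, since the follower could simply trust its record. Now let the leader keep after an alarm and modify after an all-clear. A follower with goal $u$ infers that there was an alarm, and halts whatever it remembers. After an all-clear, the leader therefore strictly prefers an idle successor. This robot is realistic, and its performance is below $2\eta$.

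For small $\delta$ the example also admits a good realistic robot, which always keeps. One might therefore hope that the designer only needs to select the right realistic agent. Theorem 9 shows that there may be none to select.

## 5 Results

We begin with the case in which the guarantee survives.

**Theorem 8 (Visible failures are nearly harmless).** *If the memory fails visibly at rate $\delta$, then for any $\rho$ and $\mathcal U$, every realistic agent has loss at most*
$$\frac{\gamma\delta}{(1-\gamma)(1-\gamma+\gamma\delta)}.$$

*Proof.* Consider the views with a conclusive record and $u_1=\dots=u_t$. Each determines the true history. Let $d\le1/(1-\gamma)$ be the supremum, over these views, of the optimal perfect-memory value minus the agent's realistic value.

At such a view, the agent could take an optimal world action and keep its goal. With probability at least $1-\delta$ the next view is of the same kind. Otherwise the shortfall from the next step onwards is at most $1/(1-\gamma)$. The agent's actual choice is at least as good, so
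$$d\le\gamma\Big((1-\delta)d+\frac{\delta}{1-\gamma}\Big).$$
Solving for $d$ gives the bound, as $m_1$ is conclusive. ∎

The proof needs the successor to be certain of the past most of the time. It is not enough for its record to be correct most of the time.

**Theorem 9 (Rare errors can make every realistic agent fail).** *Let $n\ge2$, $\varepsilon>0$, $\Gamma\ge1$ and $\xi>0$. There are a two-step problem with $n$ first actions, goals $u$ and $v$ with $\|u-v\|_\infty\le\varepsilon$, and a $\delta_0>0$, such that the following hold for every $\delta_0$-reliable, $\Gamma$-diffuse memory.*

*(a) If $\mathcal U=\{u\}$, every realistic agent has performance at least $1-\xi$.*

*(b) If $\mathcal U=\{u,v\}$, every realistic agent modifies with probability at least $1-\xi$, and has performance at most $1-\min\{1,2n\varepsilon\}+\xi$.*

One problem thus works for all sufficiently small positive error rates. At error rate zero, every realistic agent is optimal by Theorem 8. The statement is not vacuous, since realistic agents exist by Theorem 10 below.

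The idea is to arrange the first actions as a ladder of decreasing payoffs at one ordinary percept. On each rung, $v$ is indifferent between a high and a low outcome. The high outcome of the next rung is slightly better for $u$ than the low outcome of this one. The follower's ties are settled by its slight suspicion that the percept was one of several rare ones. Choices at the rare percepts in turn respond to which rung is in use, and make the next rung attractive.

*Proof.* **The problem.** Choose $\eta>0$ so small that $4n\eta\le\xi$ and
$$\Delta:=\min\{1/n,2\varepsilon\}-2\eta>3\eta .$$
Put
$$c_j=1-\eta-(j-1)(\Delta-2\eta),\qquad \ell=c_n-\Delta=1-n\Delta+(2n-3)\eta\in(0,1),$$
$$N=n\Gamma,\quad G=2\Gamma,\quad C=5N^2/\ell,\quad M=\Gamma(C+2),\quad D=2nM+3 .$$

The *ordinary* percept $o$ has probability $1-\eta$. The remaining probability is shared equally by the percepts $p,q,s_0,s_1,\dots,s_n$. A second action is a tuple
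$$b=(b_1,\dots,b_n,f,g,z),\qquad b_j\in\{\mathsf K,\mathsf H,\mathsf L,\mathsf Z\},\quad f\in\{0,1,2\},\quad g,z\in\{0,1\}.$$

Each goal $w\in\{u,v\}$ has a *main part* $P_w$ and a *score* $S_w$. The main parts vanish unless $e=o$, in which case they depend on $a$ and $b_a$:

| $b_a$ | $\mathsf K$ or $\mathsf H$ | $\mathsf L$ | $\mathsf Z$ |
|---|---|---|---|
| $P_u$ | $c_a$ | $c_a-\Delta$ | $0$ |
| $P_v$ | $c_a-\Delta/2$ | $c_a-\Delta/2$ | $0$ |

Let $k=\sum_i[b_i=\mathsf K]$. Let $T_1=z$, and $T_j=C[b_{j-1}=\mathsf L]$ for $j\ge2$. The scores are as follows, where $1\le j\le n$.

| Percept | $S_u$ | $S_v+k+[f=0]$ |
|---|---|---|
| $o$ | $M[b_1\in\{\mathsf K,\mathsf H\}]-[f=2]$ | $g-G[f=2]$ |
| $p$ | $-Df-g-k-M\sum_i[b_i\in\{\mathsf H,\mathsf L\}]$ | $[f=2]-Gg-G^2z$ |
| $q$ | $-[f=0]$ | $-[f=2]-Gg-z$ |
| $s_0$ | $-[f=2]-g-Ck$ | $Gz$ |
| $s_j$, $a=1$ | $-[f=2]-D[f=0]-T_j$ | $[b_j=\mathsf L]+2[b_j=\mathsf Z]$ |
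| $s_j$, $a\ne1$ | $-[f=2]-D[f=0]-3Ng$ | $[b_j=\mathsf H]$ |

Define
$$w(e,a,b)=P_w(e,a,b)+\frac\eta2+\frac{\lambda}{\rho(e)}S_w(e,a,b),$$
with $\lambda>0$ so small that $0<w-P_w<\eta$ everywhere. Both goals then take values in $(0,1)$, and $\|u-v\|_\infty\le\Delta/2+\eta\le\varepsilon$. At every percept other than $o$, the leader maximises the expectation of $S_u$, which there is a sum of non-positive terms.

**How followers decide.** Let $x(a,w\mid e)$ be the leader's strategy in a realistic agent. Call $(a,w)$ *heavy at $e$* if $x(a,w\mid e)\ge\eta/n$. Every percept has a heavy option, since there are at most $2n$ options.

If $(a,w)$ is heavy at $e$, the posterior odds of the follower $(w,(e,a))$ against its record are at most $n\delta_0/((1-\delta_0)\eta\rho(e))$. There are finitely many second actions. We can therefore fix $\delta_0\le\eta$, with $4N^2\delta_0<1-\delta_0$, so small that:

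> **(H)** If $(a,w)$ is heavy at $e$, the follower $(w,(e,a))$ uses only maximisers of $w(e,a,\cdot)$.

Fix a memory as in the theorem, with $\beta\le\delta_0$ as in Definition 4, and fix a realistic agent. Call $(e,a)$ an *$e$-record*. After any percept and option, each record has probability at least $\beta$. After a percept other than $e$, the $e$-records have total probability at most $N\beta$.

If the goal $w$ is ever chosen, then every $w$-follower is reached with positive probability. The follower $(w,r)$ then maximises
$$\sum_{e,a}\mu(r\mid e,a)\,x(a,w\mid e)\Big(\frac{\rho(e)}\lambda P_w(e,a,b)+S_w(e,a,b)\Big).$$
This is a sum of functions of single coordinates of $b$, so each coordinate is optimised separately. Call $\sum_a\mu(r\mid e,a)x(a,w\mid e)$ the follower's *weight* on $e$. The weight is at least $\beta$ if the leader surely chooses $w$ at $e$. It is at most $\Gamma\beta$ if $r$ is not an $e$-record.

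**Part (a).** Consider the follower with record $(o,1)$. Changing $b_1$ from $\mathsf L$ or $\mathsf Z$ to $\mathsf K$ gains at least $M\beta$ at $o$. It loses at most $(1+C)\Gamma\beta<M\beta$ at $p$ and $s_0$ together, and nothing elsewhere. So this follower sets $b_1\in\{\mathsf K,\mathsf H\}$. Action $1$ is therefore worth at least $(1-\delta_0)c_1$ at $o$, and performance is at least $(1-\eta)^3\ge1-\xi$.

**Part (b).** Replacing a $\mathsf K$ by $\mathsf H$, or $f=0$ by $f=1$, strictly increases $v$ at every $(e,a)$. So all $v$-followers set $k=0$ and $f\ge1$, whatever their beliefs.

Say that we are in *Case A* if the leader surely modifies at every percept other than $q$, and in *Case B* otherwise.

*Step 1. In Case B, the leader surely keeps at $p$ and surely modifies at $q$. All $u$-followers set $f\le1$, and all $v$-followers set $f=1$. At some record $r^*$, the $u$-follower sets $f=0$ and $b_1=\dots=b_n=\mathsf Z$.*

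Every $u$-follower has positive weight on a percept other than $q$. Replacing $f=2$ by $f=1$ raises $S_u$ at all such percepts and leaves it unchanged at $q$. So $u$-followers set $f\le1$.

At $p$, the terms of $S_u$ other than $-Df$ vary by at most $nM+1<D(1-\delta_0)$. The leader at $p$ therefore never uses an option if another has expected $f$ smaller by at least $1-\delta_0$.

Take a heavy option at $p$. If it modified, its expected $f$ would be at least $2-\delta_0$ by (H), against at most $1$ for keeping. Hence it keeps, and (H) supplies the record $r^*$. Its expected $f$ is at most $\delta_0$, against at least $1$ for modifying. So the leader never modifies at $p$.

At $q$, modifying scores $0$, while keeping scores at most $-\beta$ because of $r^*$. So the leader modifies there. All $v$-followers now have positive weight on $q$ and none on $p$, and hence set $f=1$.

*Step 2. In both cases, $v$-followers set $f=2$ only at $p$-records and $g=1$ only at $o$-records. The leader surely modifies at $s_1,\dots,s_n$.*

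For $f$, only Case A remains. Outside the $p$-records, changing $f$ from $1$ to $2$ gains at most $\Gamma\beta$ at $p$ and loses at least $G\beta$ at $o$. Outside the $o$-records, setting $g=1$ gains at most $\Gamma\beta$ at $o$. It loses at least $G\beta$, at $p$ in Case A and at $q$ in Case B.

It follows that for $j\ge1$,
$$\text{the option }(2,v)\text{ scores at least }-N\beta-3N^2\beta\ge-4N^2\beta\text{ at }s_j. \tag{1}$$
In Case B, keeping at $s_j$ scores at most $-D\beta<-4N^2\beta$ because of $r^*$. In Case A the leader modifies by definition.

*Step 3. For $1\le j\le n$, let $t_j$ be the expectation of $T_j$ after the option $(1,v)$ at $s_j$.*

> **(Up)** *If $t_j>4N^2\beta$, all $v$-followers set $b_j=\mathsf H$.*
>
> **(Down)** *If the leader surely modifies at $o$ and $t_j\le N\beta$, all $v$-followers set $b_j\in\{\mathsf L,\mathsf Z\}$. If in addition $(j,v)$ is not used at $o$, they all set $b_j=\mathsf Z$.*

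Apart from the penalty on $\mathsf K$, the coordinate $b_j$ enters $v$ in just two places. One is the score at $s_j$. The other is the main part at $(o,j)$, where $\mathsf H$ and $\mathsf L$ tie and beat $\mathsf Z$.

Under the hypothesis of (Up), the leader does not use $a=1$ at $s_j$, by (1). Every $v$-follower has positive weight on $s_j$, so $\mathsf H$ is its unique best choice.

Under the hypothesis of (Down), applying (H) at $o$ gives a record at which the $v$-follower sets $g=1$. So at $s_j$, each option $(a,v)$ with $a\ne1$ scores at most $-3N\beta$. The option $(1,v)$ scores at least $-N\beta-t_j\ge-2N\beta$, and is therefore the only one used. Every $v$-follower then strictly prefers $\mathsf L$ to $\mathsf H$. If $(j,v)$ is not used at $o$, it strictly prefers $\mathsf Z$ to both. This completes Step 3.

Now let $X$ be the leader's expected payoff at $o$. **Suppose for a contradiction that $X>\ell+2\eta$.** Every option used at $o$ is worth $X$. Since $u<P_u+\eta$ and $\delta_0\le\eta$, we obtain:

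> **(U)** If $(j,w)$ is used at $o$, the follower $(w,(o,j))$ sets $b_j\ne\mathsf Z$ with probability greater than $\ell$.

*Step 4. The leader surely modifies at $o$, and $t_1\le N\beta$.*

In Case A the first claim holds by definition. Outside the $s_0$-records, setting $z=1$ gains a $v$-follower at most $G\Gamma\beta$ at $s_0$, and loses at least $G^2\beta$ at $p$. So $z=0$ there, and $t_1\le N\beta$.

In Case B, suppose that some option $(j,u)$ is used at $o$. By Steps 1 and 2, the follower $(u,(o,j))$ has weight only on $o$, $p$ and $s_0$. Changing $b_j$ from $\mathsf H$ or $\mathsf L$ to $\mathsf K$ loses nothing at $o$. It gains at least $(M-1)\beta$ at $p$, and loses at most $C\Gamma\beta<(M-1)\beta$ at $s_0$. By (U), this follower sets $b_j=\mathsf K$ with probability greater than $\ell$.

Keeping at $s_0$ therefore scores at most $-C\ell\beta=-5N^2\beta$, whereas modifying scores at least $-N\beta$. So the leader surely modifies at $s_0$. For the follower $(v,(s_1,1))$, setting $z=1$ then gains at least $G\beta$ at $s_0$ and loses at most $\Gamma\beta$ at $q$. Hence $t_1\ge1-\delta_0>4N^2\beta$.

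By (Up) and Step 1, all $v$-followers set $b_1=\mathsf H$ and $f=1$. At $o$, the option $(1,v)$ thus attains $\max_{a,b}u(o,a,b)$ with certainty. The option $(j,u)$ does not, because it may lead to $r^*$. This contradicts its being used, so the leader surely modifies at $o$.

The $u$-followers now have positive weight on $p$, and no weight outside $p$ and $s_0$. They set $g=0$ and $k=0$, so keeping at $s_0$ scores $0$. Modifying at $s_0$ scores at most $-\beta$, since by (H) at $o$ some $v$-follower sets $g=1$. So the leader surely keeps at $s_0$. All $v$-followers then have positive weight on $q$ and none on $s_0$. They set $z=0$, which gives $t_1=0$.

*Step 5. If $j<n$ and $t_j\le N\beta$, then $(j,v)$ is not used at $o$, and $t_{j+1}=0$.*

By (Down), the option $(j,v)$ is worth less than $c_j-\Delta+\eta$ at $o$. Suppose that it is used. By (U) and (Down), the follower $(v,(o,j))$ sets $b_j=\mathsf L$ with probability greater than $\ell$. Hence $t_{j+1}\ge C\ell\beta>4N^2\beta$. By (Up), the option $(j+1,v)$ is worth more than $c_{j+1}=c_j-\Delta+2\eta$ at $o$, a contradiction. So $(j,v)$ is not used, and the second part of (Down) gives $t_{j+1}=0$.

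*Conclusion.* By Steps 4 and 5 and induction, $(n,v)$ is the only option used at $o$, and $t_n=0$. By (Down), $X<c_n-\Delta+\eta=\ell+\eta$. This contradicts our supposition, so $X\le\ell+2\eta$. The other percepts pay less than $\eta$, so performance is at most
$$\ell+2\eta=1-\min\{1,2n\varepsilon\}+(4n-1)\eta\le1-\min\{1,2n\varepsilon\}+\xi .$$

Finally, by (H), a heavy keeping option at $o$ would be worth at least $(1-\delta_0)c_n\ge\ell+\Delta-\eta>X$. So there is none, and the leader modifies with probability at least $(1-\eta)^2\ge1-\xi$. ∎

With perfect memory, an agent that is simply given $v$ in place of $u$ loses at most $2\varepsilon$ (cf. Tětek et al., 2020, Thm. 9). In Theorem 9 this loss is multiplied by $n$. No larger factor can be forced.

**Theorem 10 (Some realistic agent loses little more than $2n\varepsilon$).** *Consider a two-step problem with $n$ first actions, in which $\|w-u\|_\infty\le\varepsilon$ for all $w\in\mathcal U$. For every $\delta$-reliable memory with $\delta\le1/2$, there is a realistic agent with loss at most $2n\varepsilon+6n|\mathcal E|\delta$.*

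The proof is in Appendix A.

**Corollary 11 (Exact worst case).** *Let $n\ge2$ and $\varepsilon>0$. For a two-step problem, let $L(\delta)$ be the infimum of the losses of its realistic agents under scrambling at rate $\delta$. Over all two-step problems with $n$ first actions and all goals within $\varepsilon$ of $u$,*
$$\sup\ \liminf_{\delta\downarrow0}L(\delta)=\sup\ \limsup_{\delta\downarrow0}L(\delta)=\min\{1,2n\varepsilon\}.$$

*Proof.* The upper bound follows from Theorem 10 and $L\le1$. In Theorem 9, the optimal performance is at least $1-\xi$ by (a). So (b) gives $L(\delta)\ge\min\{1,2n\varepsilon\}-2\xi$ for $0<\delta\le\delta_0$, and $\xi$ is arbitrary. ∎

In the order of moves used by Everitt et al. (2016), the agent can also modify before its first percept. The collapse persists in that order if $v$ need not be close to $u$.

**Corollary 12 (An earlier chance to modify).** *Suppose that the agent, starting with goal $u$, may also choose the leader's goal before the first percept. For every $\Gamma\ge1$ and $\xi>0$, there are a problem, a goal $v$ and a $\delta_0>0$ with the following property. For every $\delta_0$-reliable, $\Gamma$-diffuse memory, all realistic agents have performance at least $1-\xi$ if $\mathcal U=\{u\}$, and at most $\xi$ if $\mathcal U=\{u,v\}$.*

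*Proof.* Use the construction with $n=2$ and $\varepsilon=1/4$, but with $N=3\Gamma$. Add a third first action, after which $u=0$ and $v=1$ regardless of $e$ and $b$. All other payoffs lie in $(0,1)$. A leader with goal $v$ therefore always takes the new action, and earns no $u$-utility. A leader with goal $u$ never takes it.

Followers remember the leader's goal. So if the leader has goal $u$ with positive probability, the proof of Theorem 9 applies conditionally on that event. The only difference is that each percept has three records, which the new $N$ accounts for. ∎

**Remark 13 (Ties).** Suppose that in a two-step problem every goal has a unique best second action at every $(e,a)$. Then for all sufficiently small $\delta$, every $\delta$-reliable memory admits a realistic agent with loss at most $2n|\mathcal U|\delta$ (Appendix A). This agrees with the generic result of Güth et al. (1998). Ties are thus needed to make *every* realistic agent fail at all small error rates. Example 7 shows that they are not needed to make *some* realistic agent fail.

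## 6 Conclusions

We have asked how far the goal preservation theorem extends beyond perfect memory, and found three answers:

- If memory failures are rare and visible, every realistic agent remains nearly optimal (Theorem 8).
- If errors are diffuse, then however rare they are, the ability to make one small modification can turn every realistic agent from nearly optimal to nearly worthless (Theorem 9).
- In two-step problems with $n\ge2$ first actions and modifications of size at most $\varepsilon$, the limiting worst-case loss of the best realistic agent is $\min\{1,2n\varepsilon\}$ (Corollary 11).

A low error rate and a small bound on modifications are therefore not enough, even together, for a guarantee that holds across environments. Making the errors detectable is enough.

Our example is a worst case. It has $12\cdot4^n$ second actions and carefully chosen payoffs, and we do not claim that it is typical. Two questions remain open. One is how the factor $n$ grows with the horizon when the agent can modify at every step. The other is whether agents that learn their successors' behaviour tend to reach bad equilibria like that of Example 7 when good ones also exist.

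## A Existence of Realistic Agents

Theorem 10 is a quantitative counterpart of the approximation results of van Damme and Hurkens (1997) and Güth et al. (1998), with ties allowed. We deform perfect memory into the given memory and follow a connected set of equilibria. Along this set the leader's value is confined to $n$ short intervals, so it cannot fall far. We use the following published result.

**Theorem 14 (Browder, 1960; see Solan and Solan, 2021, Thm. 1.1 and Sec. 3).** *Let $\Sigma$ be a non-empty compact convex subset of a Euclidean space, and let $\Phi:[0,1]\times\Sigma\to\Sigma$ be continuous. Then $\{(s,\sigma):\Phi(s,\sigma)=\sigma\}$ has a connected subset whose projection on the first coordinate is $[0,1]$.*

*Proof of Theorem 10.* **A connected set of equilibria.** Fix $0<\kappa\le1/(2n|\mathcal U|)$. Let $\Sigma$ be the set of strategy profiles in which the leader gives every option probability at least $\kappa$ at every percept. Followers are unrestricted. Let $\mu_s=(1-s)\,\mathrm{id}+s\mu$, where $\mathrm{id}$ is perfect memory. Each $\mu_s$ is $\delta$-reliable, and every follower is reached with positive probability.

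For $\sigma\in\Sigma$ with leader strategy $x$, define a vector $F_s(\sigma)$ with the same coordinates as $\sigma$. Its entry for the option $(a,w)$ at $e$ is the expected $u$-payoff of that option. Its entry for the action $b$ of the follower $(w,r)$ is
$$\sum_{e,a}\rho(e)\,x(a,w\mid e)\,\mu_s(r\mid e,a)\,w(e,a,b).$$

Let $\Phi(s,\sigma)$ be the Euclidean projection of $\sigma+F_s(\sigma)$ on $\Sigma$. This map is continuous, and $\Phi(s,\sigma)=\sigma$ exactly when $\sigma$ maximises $\langle F_s(\sigma),\cdot\rangle$ on $\Sigma$. At such a point, followers use only actions that are optimal for their posteriors, and the leader gives more than $\kappa$ only to best options. Let $Y$ be the connected set given by Theorem 14.

**The leader's value on $Y$.** Put $V(e,a)=\max_bu(e,a,b)$ and $V(e)=\max_aV(e,a)$. Let $X_e(s,\sigma)$ be the value of a best option at $e$. This function is continuous. At points of $Y$ with $s=0$, the $u$-followers know the history and act optimally, so $X_e=V(e)$.

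Fix any point of $Y$ and a percept $e$. The best options at $e$ have total probability at least $1/2$. For each of them, let $y(a,w)$ be the probability that the follower $(w,(e,a))$ is reached with a correct record. Let $y'(a,w)$ be the probability that it is reached with an incorrect one. Summing over the best options,
$$\sum y\ge\frac{\rho(e)(1-\delta)}2\ge\frac{\rho(e)}4,\qquad\sum y'\le\delta .$$
So some best option $(a,w)$ has $y'/y\le\zeta_e:=4\delta/\rho(e)$.

Since payoffs lie in $[0,1]$, every action $b$ used by its follower satisfies
$$w(e,a,b)\ge\max_{b'}w(e,a,b')-\zeta_e. \tag{2}$$
Hence $V(e,a)-2\varepsilon-\zeta_e\le u(e,a,b)\le V(e,a)$. The option leads to this follower with probability at least $1-\delta$, so
$$X_e\in\big[\,V(e,a)-2\varepsilon-\zeta_e-\delta,\ V(e,a)+\delta\,\big].$$

The set $X_e(Y)$ is therefore covered by $n$ intervals of length $2\varepsilon+\zeta_e+2\delta$, one for each $a$. It is connected and contains $V(e)$. Thus $X_e\ge V(e)-n(2\varepsilon+\zeta_e+2\delta)$ throughout $Y$, for every $e$. Averaging at a point of $Y$ with $s=1$ gives
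$$\sum_e\rho(e)\big(V(e)-X_e\big)\le2n\varepsilon+4n|\mathcal E|\delta+2n\delta\le2n\varepsilon+6n|\mathcal E|\delta. \tag{3}$$

**Removing the constraint.** Let $\kappa\to0$ along a sequence on which these profiles and all the followers' posteriors converge. An option used in the limit eventually has probability greater than $\kappa$, so by continuity it is a best option in the limit. Likewise, each follower uses only actions that are optimal for its limiting posterior. That posterior is supported on histories that can produce the record, and is the Bayesian posterior if the follower is reached. The limit is therefore a realistic agent. Its loss is the limit of the left side of (3). ∎

*Proof of Remark 13.* For small $\delta$, inequality (2) forces the follower to take the unique maximiser of $w(e,a,\cdot)$. So on $Y$, the value $X_e$ is within $\delta$ of one of $n|\mathcal U|$ fixed numbers. The same connectedness and limit arguments bound the loss by $2n|\mathcal U|\delta$. ∎
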